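# Nearly Bayes-Optimal In-Context Learning for Censored Inventory Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Bayesian inventory control when only sales are observed. The optimal policy solves a dynamic program over posteriors, which is tractable only for special priors. Practical substitutes, such as in-context generative posterior sampling (ICGPS), have $\widetilde O(\sqrt T)$ regret guarantees, but that rate is attainable with no prior at all. We give a policy for the censored newsvendor whose Bayesian regret is at most $1+\ln T$ times that of the Bayes-optimal policy, for every prior and every horizon $T$, with no additive term. The policy does not plan ahead. It draws a random regret budget and places the largest order that the budget allows. The factor $\ln T$ is optimal, including its leading constant, among policies that access the prior through polynomially many posterior completions. ICGPS, in contrast, can lose a factor of order $\sqrt T$. For a learned completion model, the deployment penalty is linear in the completion mismatch and needs no overlap or coverage assumption. For an exchangeable model trained on data with enough coverage, a guarded version has a penalty controlled by the offline censored log-loss. Finally, for nonperishable inventory we obtain a factor $O(\log^2T)$, again for every prior.

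## 1 Introduction

A retailer who sells out learns only that demand exceeded supply. Each order therefore buys information as well as stock. Given a prior over demand laws, the best way to trade the two is the Bayes-optimal policy. Its structure has been studied since Harpaz, Lee and Winkler (1982), but censoring destroys most conjugate families, and for a general prior the state of its dynamic program is the entire posterior.

Generative sequence models make rich priors available. Mukherjee, Pham, Pibernik and Xu (2026) train such a model on past selling seasons. Their ICGPS policy completes the censored demand trajectory and orders the best quantity for that completion. They bound its regret by $\widetilde O(\sqrt T)$ plus a penalty for model error. However, online gradient descent has regret $O(\sqrt T)$ without any training. The reason to learn a prior is that, for this particular prior, much less regret may be possible. A worst-case rate cannot tell whether a policy realizes this benefit.

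We therefore ask whether a policy that only generates completions can compete with the Bayes-optimal policy, prior by prior. We show that it can, and we determine the price.

### 1.1 Contributions

*Methodology.* We introduce random-budget ordering (RBO). Let $r_t(x)$ be the posterior expected regret of ordering $x$. RBO draws $\rho_t\in[1,T]$ with $\Pr(\rho_t\ge u)=1/u$ and orders the largest $x$ with $r_t(x)\le\rho_t\min r_t$. The analysis replays an arbitrary competing policy on a subsequence of RBO's own observations.

*Theory.* Let $\mathrm{OPT}$ be the smallest Bayesian regret of any policy.

1. RBO has regret at most $(1+\ln T)\,\mathrm{OPT}$ for every prior (Theorem 1).
2. No policy based on polynomially many posterior completions improves the leading constant (Theorem 2).
3. The guarantee is stable under arbitrary errors in the completion model (Theorem 3).
4. For exchangeable models, a guarded RBO has regret $\widetilde O(\mathrm{OPT}+\sqrt{T\delta}+T^{-3})$. Under offline coverage, $\delta$ is at most the offline excess log-loss (Theorem 4).
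5. When leftover stock carries over, a variant is $O(\log^2T)$-competitive for every prior (Theorem 5).

### 1.2 Related Work

*Bayesian inventory control.* Lariviere and Porteus (1999) reduce the dynamic program for a conjugate family. Ding, Puterman and Bisi (2002) and Chen and Plambeck (2008) compare optimal and myopic orders. Chen (2010) gives bounds on the optimal order and heuristics for nonperishable stock. Besbes, Chaneton and Moallemi (2022) quantify the cost of myopia in a conjugate model. To our knowledge, no multiplicative approximation of the optimal regret was known for general priors.

*Learning under censored demand.* Regret rates are known for gradient methods (Huh and Rusmevichientong, 2009), parametric Thompson sampling (Chen et al., 2025), and optimistic dynamic programming (Han et al., 2026). Hssaine and Sinclair (2024) show that offline learning requires coverage. These results concern classes of demand laws and do not compare with the best policy for a given prior.

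*Posterior sampling by generation.* Cai et al. (2024) and Zhang et al. (2025) implement Thompson sampling by generating missing outcomes. Mukherjee et al. (2026) bring this approach to censored demand, and we use their model and their notion of completion mismatch. Russo and Van Roy (2018) observed that Thompson sampling ignores informative actions that cannot be optimal. Proposition 1 is a newsvendor instance of their observation.

*Competing with the Bayes-optimal policy.* Guha and Munagala (2014) conjectured that Thompson sampling makes at most twice the optimal expected number of mistakes on independent arms. Sellke and Valiant (2026) proved this, also by simulating the competing policy. Their argument uses independence across arms, and it counts mistakes rather than regret.

*Tools.* Randomizing inversely to cost appears in online paging (Raghavan and Snir, 1994) and in inverse gap weighting (Abe and Long, 1999). Lemma 1 rests on predictable sampling of exchangeable sequences (Kallenberg, 1988). Theorem 4 uses a test-and-switch design in the manner of Bubeck and Slivkins (2012). Theorem 5 uses the marginal cost accounting of Levi et al. (2007).

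## 2 Background

This section sets up the repeated newsvendor, shows where posterior sampling falls short, and proves the comparison lemma behind our upper bounds.

### 2.1 Inventory control with censored demand

**Interaction and censoring.** Fix $T\ge2$ and $B,h,b>0$. A law $P$ on $[0,B]$ is drawn from a prior $\xi$. Given $P$, the demands $D_1,D_2,\dots$ are i.i.d. with law $P$. In round $t$ the learner orders $X_t\in[0,B]$, pays
$$\ell(X_t,D_t)=h(X_t-D_t)_++b(D_t-X_t)_+,$$
and observes only $\min\{D_t,X_t\}$ and $C_t=\mathbf 1\{D_t\le X_t\}$. The history $H_t$ lists the first $t$ orders and observations. A policy chooses $X_t$ measurably from $H_{t-1}$ and an independent random seed. Throughout,
$$\gamma=\frac b{h+b},\qquad L=(h+b)B,\qquad\Lambda=1+\ln T,$$
and $C$ without a subscript denotes an absolute constant.

**Bayesian regret.** For a law $G$ with CDF $F_G$, let $f_G(x)=\mathbb E_G\,\ell(x,D)$, and define the gap $c_G=f_G-\min f_G$. Then
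$$f_G(x)-f_G(y)=(h+b)\int_y^x(F_G(z)-\gamma)\,dz.$$
Hence $c_G$ is convex, $(h+b)$-Lipschitz and $[0,L]$-valued, and
$$\|c_G-c_{G'}\|_\infty\le L\,W(G,G'),\qquad W(G,G'):=\frac1B\int_0^B|F_G-F_{G'}|.\tag{1}$$
We write
$$\mathrm{BReg}(\pi)=\mathbb E\sum_{t=1}^Tc_P(X_t),\qquad\mathrm{OPT}=\inf_\pi\mathrm{BReg}(\pi).$$
The infimum ranges over all policies, including those that know $\xi$ and have unlimited computation.

### 2.2 Generative posterior sampling

Fix a length $n\in\{T,T+1,\dots,\infty\}$. A *completion* at time $t$ is a draw from the conditional law $Q_t^\star$ of $D_{1:n}$ given $H_{t-1}$. Ideal ICGPS takes $n=T$ and orders the empirical $\gamma$-quantile of one completion. Thompson sampling orders a $\gamma$-quantile of a posterior draw of $P$. The myopic policy orders a $\gamma$-quantile of the predictive law of $D_t$.

**Proposition 1 (Posterior sampling is not competitive).** *Fix $B,h,b$. For all large $T$ there is a two-point prior with $\mathrm{OPT}\le2L/(1-\gamma)$ under which ideal ICGPS, Thompson sampling and the myopic policy each have Bayesian regret $\Omega(\sqrt T)$.*

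The proof is in Appendix B.2.

**Posterior gaps.** A finite completion does not determine $P$. It does determine the predictive law $\Theta=\mathbb E[P\mid D_{1:n}]$, which is symmetric in the demands and equals $P$ when $n=\infty$. Define
$$r_t(x)=\mathbb E[c_\Theta(x)\mid H_{t-1}],\qquad m_t=\min_xr_t(x),\qquad R(\pi)=\mathbb E\sum_{t=1}^Tc_\Theta(X_t),$$
and let $R^\star=\inf_\pi R(\pi)$. Conditioning on seeds as well as on $H_{t-1}$ does not change the posterior.

Since $X_t$ is a function of $D_{1:n}$ and the seed, $\mathbb Ef_P(X_t)=\mathbb Ef_\Theta(X_t)$. Thus every policy satisfies
$$\mathrm{BReg}(\pi)=R(\pi)+\beta,\qquad\beta=T\,\mathbb E[\min f_\Theta-\min f_P]\ge0.\tag{2}$$
In particular, for $a\ge1$, a bound $R(\pi)\le aR^\star+a'$ implies $\mathrm{BReg}(\pi)\le a\,\mathrm{OPT}+a'$.

### 2.3 Comparing policies by replay

Run a policy $\pi$. For the analysis, keep alongside it a copy of another policy $\pi'$, with its own seed and a private history that starts empty. Let $Y_t$ be the order that the copy wants to place at the start of round $t$.

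- If $X_t\ge Y_t$, round $t$ is *replayed*. The real observation determines what the order $Y_t$ would have revealed, and we append this to the private history.
- Otherwise the copy waits, and $Y_{t+1}=Y_t$.

Thus $Y_t$ is a function of $H_{t-1}$ and the seed of $\pi'$.

**Lemma 1 (Replay).** *There is a rearrangement $D'_{1:T}$ of $D_{1:T}$ that has the same joint law with $\Theta$ and the seeds as $D_{1:T}$ has, with the following property. Let $X'_1,\dots,X'_T$ be the orders of $\pi'$ on the demands $D'$. Then $Y_t=X'_j$, where $j-1$ is the number of replayed rounds before $t$. Consequently, for every random $\tau\in\{1,\dots,T+1\}$,*
$$\mathbb E\Big[\sum_{t<\tau}\mathbf 1\{X_t\ge Y_t\}\,c_\Theta(Y_t)+\mathbf 1\{\tau\le T\}\,c_\Theta(Y_\tau)\Big]\le R(\pi').\tag{3}$$

*Proof.* Fill an array of length $T$. Put $D_t$ in the leftmost free slot if round $t$ is replayed, and in the rightmost free slot otherwise. Call the result $D'$.

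Fix the seeds. The slot of $D_t$ is determined by $D_{1:t-1}$, so $D_1,D_2,\dots$ can be recovered in turn from $D'$. The map $D_{1:T}\mapsto D'$ is therefore a bijection on the arrangements of each multiset. Conditional on this multiset, on $D_{T+1},D_{T+2},\dots$ and on the seeds, the arrangement is uniform and $\Theta$ is fixed. This proves the equality of laws.

The copy reads $D'$ from left to right, so $Y_t=X'_j$. Finally, the terms inside the expectation in (3) are distinct terms of $\sum_jc_\Theta(X'_j)$, and all terms of that sum are nonnegative. ∎

## 3 Methodology

A competitive policy has to overcome two obstacles.

*Obstacle 1: Useful orders need not be plausible optima.* Under a correlated prior, the upper tail of demand can identify the task. It may then pay to order more than any possible task would call for.

*Obstacle 2: The value of such an order is hard to compute.* It depends on all later decisions, and Theorem 2 shows that posterior samples need not reveal it.

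Lemma 1 lets us avoid computing this value. It suffices to reach each order level with probability inversely proportional to its cost. Whichever order the competitor wants next, it is then charged at a fixed rate.

### 3.1 Online algorithm: random-budget ordering

Let $\rho_1,\dots,\rho_T$ be independent, with $\Pr(\rho_t\ge u)=1/u$ for $u\in[1,T]$ and $\rho_t\le T$. Then $\mathbb E\rho_t=\Lambda$. *Ideal RBO* orders
$$X_t=\max\{x\in[0,B]:r_t(x)\le\rho_tm_t\}.\tag{4}$$
The deployed version uses a learned completion kernel $Q_{t,\theta}$ and a learned head $q_\theta$, which maps a complete trajectory to a predictive law.

**Algorithm 1 (In-context RBO).** In each round $t$:

1. Draw $M$ independent completions $\widetilde D^{(1)},\dots,\widetilde D^{(M)}$ from $Q_{t,\theta}(\cdot\mid H_{t-1})$.
2. Set $\hat r_t=\frac1M\sum_ic_{q_\theta(\widetilde D^{(i)})}$ and $\hat m_t=\min\hat r_t$.
3. Draw $\rho_t$ and order $X_t=\max\{x:\hat r_t(x)\le\rho_t\hat m_t\}$.

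Steps 2 and 3 are one-dimensional convex searches.

**Lemma 2 (Random budgets).** *Let $u\ge0$ be continuous on a compact interval, let $a\ge\min u$, and put $X=\max\{x:u(x)\le\rho_ta\}$. Then $\mathbb Eu(X)\le\Lambda a$. If $a\le u(y)\le Ta$, then $\Pr(X\ge y)\,u(y)\ge a$. Hence, whenever $u(y)\ge a$,*
$$a\le\Pr(X\ge y)\,u(y)+u(y)/T.\tag{5}$$

*Proof.* The first claim follows from $u(X)\le\rho_ta$. The second is trivial if $a=0$. Otherwise $\Pr(X\ge y)\ge\Pr(\rho_t\ge u(y)/a)=a/u(y)$. ∎

### 3.2 Theoretical analysis for the repeated newsvendor

#### 3.2.1 The competitive ratio

**Theorem 1 (Near Bayes-optimality for every prior).** *For every prior, horizon and completion length, ideal RBO satisfies $R(\mathrm{RBO})\le\Lambda R^\star$, and hence*
$$\mathrm{BReg}(\mathrm{RBO})\le(1+\ln T)\,\mathrm{OPT}.$$
*If $\mathrm{OPT}>0$, then also $\mathrm{BReg}(\mathrm{RBO})\le\big(1+\ln(1+TL/\mathrm{OPT})\big)\,\mathrm{OPT}$.*

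**Proof Sketch.** RBO pays at most $\Lambda m_t$ in expectation in round $t$. By Lemma 2, the replayed competitor pays at least $m_t$, unless its pending order costs more than $Tm_t$. In that case the pending order alone covers all remaining $m_s$, because $m_t$ is a supermartingale. Lemma 1 then gives $\mathbb E\sum_tm_t\le R^\star$. Appendix B.3 has the full proof.

**Remark 1 (Interpretation of Theorem 1).** Any regret guarantee for any algorithm on any class of demand laws transfers to RBO, up to the factor $\Lambda$, for every prior on that class. RBO is not told the class. The same rule adapts to $\sqrt T$, logarithmic and bounded optimal regret, and it needs no density, separation or parametric assumption.

#### 3.2.2 The factor $\ln T$ is optimal

**Definition 1 (Sampling policy).** An *$M$-sample policy* is a rule that does not depend on $\xi$. In round $t$ it receives $M$ independent draws of $(P,D_{1:n},\Theta)$ from their true conditional law given $H_{t-1}$. It chooses $X_t$ from the history, all draws received so far, and its seed.

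This class contains Thompson sampling, ideal ICGPS, any aggregation of several completions, and Algorithm 1 with an exact model. Its computation is unrestricted.

**Theorem 2 (Matching lower bound).** *Fix $B,h,b$ and $\alpha\in(0,1/2)$. For every $M$-sample policy $\pi$ with $M\le T^{\ln T}$, there is a finitely supported prior with*
$$\mathrm{OPT}\le(1+o(1))\,T^\alpha,\qquad\mathrm{BReg}(\pi)\ge(1-\alpha-o(1))\,T^\alpha\ln T.$$
*The $o(1)$ terms are as $T\to\infty$, uniformly in $\pi$.*

**Proof Sketch.** We place rare demand values at geometrically spaced costs, with probabilities proportional to those costs. One of them encodes the optimal order through a random code, and the others are decoys. The Bayes-optimal policy knows which one to look for. A sampling policy cannot tell them apart, so it must pay for every cost scale. See Appendix B.4.

**Remark 2 (Interpretation of Theorem 2).** The bound matches the second inequality of Theorem 1 at every exponent $\alpha$. Since $\alpha$ can be small, no sampling policy with polynomial $M$ attains the ratio $(1-\eta)\ln T$ for a fixed $\eta>0$, even with an additive constant. By Theorem 3 below, $M=T^2$ samples suffice for the ratio $(1+\eta)\Lambda$ with a vanishing additive term.

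#### 3.2.3 Deployment penalty via completion mismatch

Following Mukherjee et al. (2026), let
$$\Delta^{\rm comp}=\sum_{t=1}^T\mathbb E\,\mathrm{KL}\big(Q_t^\star\,\|\,Q_{t,\theta}(\cdot\mid H_{t-1})\big),$$
with expectations along the deployed policy. Let $e_\theta=\mathbb E\,W(\Theta,q_\theta(D_{1:n}))$ be the error of the head. Both quantities vanish for an exact model.

**Theorem 3 (Arbitrary learned models).** *For every prior, kernel, head and $\eta\in(0,1]$, Algorithm 1 satisfies*
$$\mathrm{BReg}\le\Lambda\Big[(1+\eta)\,\mathrm{OPT}+\frac{CL}{\eta^2}\Big(\Delta^{\rm comp}+Te_\theta+\frac{T\ln(2M)}M\Big)\Big].$$

**Proof Sketch.** Gaps are nonnegative, so a Hellinger change of measure approximates $r_t$ multiplicatively, with an additive error linear in the KL divergence. The replay argument applies in rounds where this error is small relative to $m_t$. In the other rounds we charge $m_t$ to the error. See Appendix B.5.

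**Remark 3 (Interpretation of Theorem 3).** Theorem 1 of Mukherjee et al. compares with ideal posterior sampling and pays order $\sqrt{T\Delta^{\rm comp}}$, under likelihood-ratio and deterministic-drift assumptions. At the price of a logarithmic factor and the head and sampling errors, Theorem 3 compares with the optimal policy, is linear in the mismatch, and drops both assumptions. The learned kernels need not be exchangeable or consistent across rounds.

#### 3.2.4 Linking regret to the offline objective

Now suppose the learned model is exchangeable, so that it is itself a prior $\xi'$. Let $\delta$ be the KL divergence between the laws of $D_{1:2T}$ under $\xi$ and under $\xi'$. To protect against a wrong model, we monitor the observable statistic
$$\Gamma_t=\frac1B\int_0^B\Big[\Big(\sum_{s\le t}\mathbf 1\{X_s\ge z\}\big(\mathbf 1\{D_s\le z\}-\gamma\big)\Big)_++\Big(\sum_{s\le t}\mathbf 1\{X_s<z\}(\gamma-C_s)\Big)_+\Big]dz.$$
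Put $A=\sqrt{2T\ln T}$. The *guarded* version of a policy switches permanently to projected gradient descent after the first round with $\Gamma_t>5A$.

**Theorem 4 (Offline fit controls online regret).** *Compute ideal RBO from $\xi'$ with $n=T$, and guard it.*

1. *On every demand sequence, its regret against the best fixed order in hindsight is at most $7LA$.*
2. *Under the true prior $\xi$,*
$$\mathrm{BReg}\le\Lambda\big[4\,\mathrm{OPT}+CL\big(\sqrt{\delta T\ln T}+T^{-3}\big)\big].$$
3. *Suppose the offline behavior policy orders $B$ at least $2T$ times in each episode. Then $\delta$ is at most the population excess censored log-loss of $\xi'$ per offline episode.*

**Proof Sketch.** The quantity $L\Gamma_t$ bounds regret on every path. When the model is right, a false alarm is unlikely unless regret was already large. Guarded regret has size $O(LA)$, so moving between $\xi$ and $\xi'$ changes its mean by $O(LA\sqrt\delta)$. We apply Theorem 1 under $\xi'$, with a guarded near-optimal policy for $\xi$ as the competitor. See Appendix B.6.

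**Remark 4 (Interpretation of Theorem 4).** Mukherjee et al. require the *deployed* policy to order $B$ with constant probability, which costs linear regret unless $B$ is optimal. Here only the training data need coverage. The order $\sqrt{\delta T}$ is necessary for small $\delta$ (Appendix B.2).

### 3.3 Nonperishable inventory

Now let leftover stock carry over. Starting from $I_1=0$, the learner chooses a stock level $X_t\in[I_t,B]$, and $I_{t+1}=(X_t-D_t)_+$. Costs and observations are unchanged. A learner who knows $P$ can still stock a minimizer of $f_P$ in every round, so the definition of regret is also unchanged. Let $\mathrm{OPT}^{\rm inv}$ be its infimum over feasible policies.

A large order now commits the learner to future holding costs, which may last for the whole horizon. We price this commitment. Given $P$, define
$$c^+(x)=(h+b)\int_0^x(F_P-\gamma)_+,\qquad c^-=c_P-c^+,\qquad\lambda(x)=\frac{\mathbb E_P\min\{D,x\}}x,$$
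with $\lambda(0)=1$. Put $k_t=T-t+1$ and
$$\Phi_k(x)=c^+(x)\sum_{j=0}^{k-1}(1-\lambda(x))^j,\qquad\Psi_k=\Phi_k+\frac{c^-}{1-\gamma}.$$

**Algorithm 2 (RBO with carryover).** Time is divided into *runs*, during which a target $Z_t$ never falls. In round $t$:

1. If $t$ starts a run, set $u_t(x)=\mathbb E[\Psi_{k_t}(x)\mid H_{t-1}]$ on $[0,B]$ and $a_t=\min u_t$.
2. Otherwise set $u_t(x)=\mathbb E[\Phi_{k_t}(x)-\Phi_{k_t}(Z_{t-1})\mid H_{t-1}]$ on $[Z_{t-1},B]$ and $a_t=\mathbb E[c^+(Z_{t-1})\mid H_{t-1}]/(2\Lambda)$.
3. Set $Z_t=\max\{x:u_t(x)\le\rho_ta_t\}$ and stock $X_t=\max\{Z_t,I_t\}$. Record in $H_t$ the target and the demand censored at $Z_t$.
4. End the run with probability $\min\{D_t,Z_t\}/Z_t$, taken to be $1$ if $Z_t=0$.

**Theorem 5 (Near Bayes-optimality with carryover).** *For every prior and horizon, Algorithm 2 satisfies*
$$\mathrm{BReg}\le\frac{C(1+\ln T)^2}{(1-\gamma)^2}\,\mathrm{OPT}^{\rm inv}.$$

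**Proof Sketch.** A competitor can pay for a high stock level once and then collect many observations. A run imitates this by holding its level for about the time needed to sell the stock. The competitor may try to escape upward during a run. Step 2 pursues it, at a rate low enough that pursuit at most doubles our cost bound. This low rate accounts for the second logarithm. See Appendix B.7.

## 4 Conclusion

Posterior completions suffice to come within a factor $1+\ln T$ of the Bayes-optimal regret in the censored newsvendor, and this factor is asymptotically the best they allow. The guarantee degrades gradually with model error, and it extends to nonperishable stock.

Three questions remain open. Theorem 2 does not cover policies that query the model on hypothetical histories, and such policies might achieve a constant ratio. Theorem 5 uses the exact posterior, and we do not know whether its second logarithm is needed. Finally, we have not treated contexts or lead times.

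## A Methodological Details: Other Operational Problems

Take $n=\infty$. Lemma 1 uses only two facts: gaps are nonnegative, and in a replayed round the learner's observation determines the competitor's. The first bound of Theorem 1 does not use convexity. This gives three extensions, each valid for every prior.

*Booking limits and spend caps.* For any bounded loss that is continuous in a scalar action, with right-censored feedback, rule (4) has ratio $\Lambda$. The indicator $C_t$ need not be observed.

*Several products.* Consider $d$ perishable products with additive costs and an arbitrary joint demand law, so that $r_t(x)=\sum_ir_{t,i}(x_i)$. Order $X_{t,i}=\max\{x:r_{t,i}(x)\le\rho_tm_t\}$. Then $r_t(X_t)\le d\rho_tm_t$, and $X_t$ dominates coordinatewise every $y$ with $r_t(y)\le\rho_tm_t$. The proof of Theorem 1 gives ratio $d\Lambda$.

*Posted prices.* With $K$ actions and arbitrary feedback, play $x$ with probability $w_t/r_t(x)$, where $w_t$ normalizes. If some gap is zero, play that action and set $w_t=0$. Replay a round when $X_t=Y_t$. In expectation the learner pays $Kw_t$ and the competitor pays $w_t$, so the ratio is $K$.

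## B Theoretical Proofs

In replay arguments, $\mathcal G_t$ is generated by $H_{t-1}$, the competitor's seed, and all randomness the learner uses before drawing $\rho_t$. Other notation introduced within a proof is local to that proof.

### B.1 Standard Lemmas

**(S1) Maximal Azuma–Hoeffding.** Suppose a supermartingale starts at $0$ and its increments lie in predictable intervals of length $1$. Then it reaches $a>0$ by time $T$ with probability at most $e^{-2a^2/T}$.

**(S2) Change of measure.** Let $\mathsf H^2=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$. Then $\mathrm{TV}\le\mathsf H$ and $\mathsf H^2\le\mathrm{KL}(\mu\|\nu)$. By Cauchy–Schwarz,
$$|\mathbb E_\mu Z-\mathbb E_\nu Z|\le\mathsf H\,\big(\|Z\|_{L^2(\mu)}+\|Z\|_{L^2(\nu)}\big).$$
If $0\le Z\le L$, the triangle inequality in $L^2$ gives $|\sqrt{\mathbb E_\mu Z}-\sqrt{\mathbb E_\nu Z}|\le\sqrt L\,\mathsf H$.

**(S3) Optional skipping.** Given $P$, the demands in predictably selected rounds form an initial segment of an i.i.d. sequence with law $P$.

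**(S4) Empty bins** (Dubhashi and Ranjan, 1998). When balls are thrown independently, the indicators of empty bins are negatively associated. Their sums therefore obey Hoeffding's inequality.

**(S5) Gradient descent** (Zinkevich, 2003). Projected descent with the observable subgradient $(h+b)(C_t-\gamma)$ and step $B/((h+b)\sqrt T)$ has regret at most $L\sqrt T$ on every sequence of at most $T$ demands.

### B.2 Proof of Proposition 1

**Lemma 3 (A sign that is slow to learn).** *Let $\sigma$ be a uniform sign, let $w\ge(1-\gamma)/2$ be a constant, and let $\varepsilon\le\min\{\gamma,1-\gamma\}/4$. Suppose $P$ has mass $\gamma+\sigma\varepsilon$ at $0$ and mass $w-\sigma\varepsilon$ at $B/2$. Suppose the rest of $P$ lies above $B/2$ and is independent of $\sigma$. Then under any policy, with probability $1-O_\gamma(T\varepsilon^2)$,*
$$\mathbb E[c_P(x)\mid H_{t-1}]\ge L\varepsilon/6\quad\text{for all }x\text{ and all }t\le T.$$

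*Proof.* Each factor of the likelihood depends only on $\sigma$ or only on the upper tail. Hence each observation multiplies the odds of $\sigma$ by $1+O_\gamma(\varepsilon)$. The posterior probability of $\sigma=1$ is thus a martingale with increments $O_\gamma(\varepsilon)$. By Kolmogorov's inequality, it stays in $[1/3,2/3]$ with the stated probability. For $x\le B/2$, the gaps under the two signs sum to $L\varepsilon/2$. Beyond $B/2$, both gaps increase. ∎

**Proof of the proposition.** Take $w=(1-\gamma)/2$ and $\varepsilon=c_0/\sqrt T$, with $c_0$ small depending on $\gamma$. Put the remaining mass $w$ at $3B/4$ if $\sigma=1$, and at $B$ otherwise. Ordering $B$ until this atom appears identifies $P$, so $\mathrm{OPT}\le L/w$.

A policy that never orders above $B/2$ does not see the location of the atom, and its gaps do not depend on that location. Lemma 3 therefore gives it regret $\Omega(\sqrt T)$. Since $F_P(B/2)=\gamma+w$, this covers Thompson sampling and the myopic policy.

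A completion has the same marginal law as $D_{1:T}$. By Hoeffding's inequality, ICGPS ever orders above $B/2$ with probability at most $Te^{-2w^2T}$. Capping its orders at $B/2$ thus changes its regret by $o(1)$. ∎

For Remark 4, take $w=1-\gamma$, and let the learned model be the law with $\varepsilon=0$. Either sign gives a point prior with $\mathrm{OPT}=0$ and $\delta=O_\gamma(T\varepsilon^2)$. When $T\varepsilon^2$ is small, Lemma 3 shows that any policy has regret $\Omega(LT\varepsilon)$ under one of the two.

### B.3 Proof of Theorem 1

Fix any $\pi'$ and replay it alongside RBO. Let $\tau$ be the first $t$ with $r_t(Y_t)>Tm_t$, or $T+1$ if there is none. The events $\{t<\tau\}$ and $\{t=\tau\}$ belong to $\mathcal G_t$.

On $\{t<\tau\}$ we have $m_t\le r_t(Y_t)\le Tm_t$. Lemma 2 gives
$$\mathbb E\big[\mathbf 1\{t<\tau\}\mathbf 1\{X_t\ge Y_t\}c_\Theta(Y_t)\big]=\mathbb E\big[\mathbf 1\{t<\tau\}\Pr(X_t\ge Y_t\mid\mathcal G_t)\,r_t(Y_t)\big]\ge\mathbb E\big[\mathbf 1\{t<\tau\}m_t\big].\tag{6}$$

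If $x_s$ minimizes $r_s$ and $t\ge s$, then $\mathbb E[m_t\mid\mathcal G_s]\le\mathbb E[r_t(x_s)\mid\mathcal G_s]=m_s$. Therefore
$$\mathbb E\sum_{t=\tau}^Tm_t\le\mathbb E\big[\mathbf 1\{\tau\le T\}\,Tm_\tau\big]\le\mathbb E\big[\mathbf 1\{\tau\le T\}\,c_\Theta(Y_\tau)\big].\tag{7}$$

Sum (6) over $t$, add (7), and apply (3). Since $\pi'$ was arbitrary,
$$\mu:=\mathbb E\sum_tm_t\le R^\star.$$
By Lemma 2, $R(\mathrm{RBO})\le\Lambda\mu\le\Lambda R^\star$. Now (2) gives the first bound.

For the second bound, use $r_t(X_t)\le\min\{\rho_tm_t,L\}$. The conditional mean of the right side is at most $m_t+m_t\ln(1+L/m_t)$. The function $x\mapsto x\ln(1+L/x)$ is concave and increasing. Jensen's inequality thus yields
$$R(\mathrm{RBO})\le\mu+\mu\ln(1+TL/\mu)\le R^\star+\mathrm{OPT}\ln(1+TL/\mathrm{OPT}).$$
Add $\beta$ to both sides. ∎

### B.4 Proof of Theorem 2

**Step 1: The priors.** Put $l=\ln T$, $U=T^\alpha$, $\varepsilon=Ul^2/T$, and
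$$g_j=\varepsilon l\,(1+1/l)^{j-1},\qquad z_j=B/2+g_j/h,\qquad q_j=g_j/U.$$
Let $J$ be the largest integer with $g_{J+1}\le hB/4$. Then $J=(1-\alpha+o(1))l^2$ and $q_1=l^3/T$.

For $j\le J$, the band $(z_j,z_{j+1}]$ holds $n_0=\lceil l^4\rceil$ *keys*. Each key has $N$ candidate locations in its band, and these candidate sets are disjoint. We choose $N$ in Step 2. The actual locations are independent and uniform.

Given the locations and a sign $\sigma$, the law $P$ has:

- mass $q_j$ at the location of each key in band $j$;
- mass $q_1$ at $B$;
- mass $\gamma+\sigma\varepsilon$ at $0$;
- its remaining mass at $B/2$.

The total mass above $B/2$ is $\bar q=o(1)$. For large $T$, every atom has mass at least $q_1$, and the optimal order is $0$ or $B/2$ according to $\sigma$.

Under the reference prior $\xi_0$, the sign is an independent fair coin. For a key $k$ and a sign-valued function $\phi$ on its candidates, the prior $\xi_{k,\phi}$ sets $\sigma=\phi(\text{location of }k)$.

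Suppose $k$ lies in band $j$. Under $\xi_{k,\phi}$, order $z_{j+1}$ until key $k$ is seen, and order optimally afterwards. The wait has mean $1/q_j$, and each round of it has gap at most $L\varepsilon/2+g_{j+1}=(1+o(1))g_j$. Hence $\mathrm{OPT}\le(1+o(1))U$.

**Step 2: Samples do not reveal $k$.** In the *reference experiment*, the prior is $\xi_0$, and each posterior draw is passed to the policy with its third component replaced by its first.

Under $\xi_{k,\phi}$, this replacement has no effect if the drawn completion contains every key, because the completion then determines $P$. Completions have the same marginal law as the demands. So the replacement affects some draw with probability at most $TMJn_0e^{-l^3}=o(T^{-2})$. We may therefore make it under $\xi_{k,\phi}$ too.

Until key $k$ is seen, generate posterior draws of $P$ by rejection sampling. Keep the locations already seen, propose the others uniformly, assign a sign, and accept with probability equal to the likelihood of the history. Because of the atom at $B$, this likelihood is at least $q_1^T$. Then generate the completion from the accepted law and the history.

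The two experiments differ only in the signs. These are fresh coins under $\xi_0$ and values of $\phi$ under $\xi_{k,\phi}$. Draw $\phi$ uniformly, revealing its values as they are needed. The experiments can then be coupled to have the same $P$ and the same orders through the round in which $k$ is first seen. The coupling fails only if a location of $k$ repeats among the true location and the proposals.

The expected number of proposals is at most $TMq_1^{-T}$, which does not depend on $N$. Choose $N$ so large that a repeat has probability at most $T^{-2}$.

Let $p_t$ be the fraction of keys not seen before round $t$. Averaging over uniform $k$ and $\phi$ gives
$$\operatorname*{avg}_{k,\phi}\mathrm{BReg}_{\xi_{k,\phi}}(\pi)\ge\mathbb E_0\sum_tp_t\,c_P(X_t)-o(1),\tag{8}$$
where $\mathbb E_0$ refers to the reference experiment. There the rule is an ordinary randomized policy, so we may replace $c_P(X_t)$ by the posterior mean of $c_P$ evaluated at $X_t$.

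**Step 3: Finding keys is costly.** Let $h'=h-(h+b)\bar q$. We always have $c_P(x)\ge h'(x-B/2)$. Since $T\varepsilon^2=o(1)$, Lemma 3 shows that, with probability $1-o(1)$, the posterior mean gap in every round is at least
$$v_t=\max\{L\varepsilon/6,\ h'(X_t-B/2)\}.$$

Let $e_j(t)$ count the rounds $s<t$ with $X_s>z_j$. Keys in band $j$ can be seen only in those rounds. Apply (S3), (S4) and a union bound over bands and counts. With probability at least $1-JTe^{-2l^2}$, for all $j$ and $t$, the unseen fraction of band $j$ is at least $(1-q_j)^{e_j(t)}-1/l$.

Summing a geometric series gives
$$\sum_{j:\,z_j<X_s}q_j\le\frac{(1+l)\,h\,(X_s-B/2)_+}U\le(1+o(1))\frac{l\,v_s}U.$$
Also $\max_jq_j=o(1)$. On the two events above, Jensen's inequality over the bands therefore gives
$$p_t\ge\exp\Big(-\frac1V\sum_{s<t}v_s\Big)-\frac1l,\qquad V=(1-o(1))\frac{UJ}l=(1-\alpha-o(1))\,Ul.$$
Moreover $\sum_tv_t\ge LUl^2/6\ge V\ln l$ for large $T$. A left Riemann sum of a decreasing function dominates its integral. Applying this to $v\mapsto(e^{-v/V}-1/l)_+$, we get
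$$\sum_tp_tv_t\ge\int_0^{V\ln l}\big(e^{-v/V}-1/l\big)\,dv=(1-o(1))V.$$
By (8), some pair $(k,\phi)$ has the claimed regret. ∎

### B.5 Proof of Theorem 3

Put $\nu=\eta/20$ and $a=(1+\nu)^2$.

**Lemma 4 (Multiplicative approximation of gaps).** *There are $\mathcal G_t$-measurable $\varepsilon_t\ge0$ such that $r_t\le a\hat r_t+\varepsilon_t$ and $\hat r_t\le ar_t+\varepsilon_t$ on $[0,B]$, and*
$$\mathbb E\sum_t\varepsilon_t\le\frac{CL}\nu\Big(\Delta^{\rm comp}+Te_\theta+\frac{T\ln(2M)}M\Big).$$

*Proof.* Let $s_t(x)$ and $\hat s_t(x)$ be the means of $c_{q_\theta(\cdot)}(x)$ under $Q_t^\star$ and $Q_{t,\theta}$. We make three comparisons.

First, (1) gives $\|r_t-s_t\|_\infty\le L\,\mathbb E[W(\Theta,q_\theta(D_{1:n}))\mid H_{t-1}]$.

Second, by (S2), each of $s_t$ and $\hat s_t$ is at most $1+\nu$ times the other, plus $(1+1/\nu)L\,\mathrm{KL}(Q_t^\star\|Q_{t,\theta})$.

Third, let $\bar Z$ be the average of $M$ i.i.d. variables in $[0,1]$ with mean $p$. The bound $\mathbb Ee^{uM\bar Z}\le e^{Mp(e^u-1)}$, valid for all real $u$, gives
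$$\mathbb Ee^{(\nu M/2)(\bar Z-(1+\nu)p)}\le1,\qquad\mathbb Ee^{(\nu M/2)(p-(1+\nu)\bar Z)}\le1.$$
Apply this to $\hat r_t/L$ at $M+1$ equally spaced orders. On this grid, the maximum of $0$, $\hat r_t-(1+\nu)\hat s_t$ and $\hat s_t-(1+\nu)\hat r_t$ has mean at most $2L\ln(2M+3)/(\nu M)$. By Lipschitz continuity, passing to all of $[0,B]$ adds at most $2L/M$.

Chaining the three comparisons proves the lemma. ∎

**Proof of the theorem.** Call round $t$ *accurate* if $\varepsilon_t\le\nu m_t$. In such a round, $r_t$ and $\hat r_t$ are within a factor $a'=a/(1-\nu)$ of each other everywhere. Replay any $\pi'$, and let $\tau$ be the first accurate round with $\hat r_t(Y_t)>T\hat m_t$, or $T+1$ if there is none.

In an accurate round before $\tau$, Lemma 2 gives
$$\Pr(X_t\ge Y_t\mid\mathcal G_t)\,r_t(Y_t)\ge\hat m_t/a'\ge m_t/a'^2.$$
If $\tau\le T$, then $r_\tau(Y_\tau)\ge Tm_\tau/a'^2$. In an inaccurate round, $m_t<\varepsilon_t/\nu$. Arguing as in (6) and (7), we obtain
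$$\mathbb E\sum_tm_t\le a'^2R^\star+\nu^{-1}\,\mathbb E\sum_t\varepsilon_t.$$
In every round,
$$\mathbb E[r_t(X_t)\mid\mathcal G_t]\le a\Lambda\hat m_t+\varepsilon_t\le a^2\Lambda m_t+(a\Lambda+1)\varepsilon_t.$$
Finally, $a^2a'^2=(1+\nu)^8/(1-\nu)^2\le1+\eta$. Combine these bounds with Lemma 4 and (2). ∎

### B.6 Proof of Theorem 4

Throughout, $n=T$. We fix versions of all conditional laws, so that policies are defined on every history.

#### Supporting lemma

Call a policy *high* under a prior if it almost surely never orders below the smallest predictive $\gamma$-quantile. Ideal RBO is high under the prior from which it is computed, because the minimizers of $r_t$ are the predictive $\gamma$-quantiles.

Every policy can be made high without increasing its regret. Raise each order to that quantile when necessary, and give the original rule the observation censored at its own order. By convexity of $r_t$, raising the order does not increase the expected gap.

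**Lemma 5 (Cost of the guard).** *If $\pi$ is high, its guarded version $\pi^g$ satisfies $R(\pi^g)\le2R(\pi)+8LT^{-3}$. By (2), the same holds with $\mathrm{BReg}$ in place of $R$.*

*Proof.* Run $\pi$ without the guard, and let $E=\{\max_t\Gamma_t>5A\}$. By (S5), $R(\pi^g)-R(\pi)\le L\sqrt T\,\Pr(E)$.

In the first sum defining $\Gamma_t$, write
$$\mathbf 1\{D_s\le z\}-\gamma=(F_P(z)-\gamma)+\big(\mathbf 1\{D_s\le z\}-F_P(z)\big).$$
The first part contributes at most $\sum_sc_P(X_s)/L$ to $\Gamma_t$. For each $z$, the second part sums to a martingale given $P$. Since $\pi$ is high, the second sum defining $\Gamma_t$ is a supermartingale for each $z$, in the filtration of the history and the seed. Let $N_1$ and $N_2$ be the averages over $z$ of the running maxima of these two processes.

Let $\hat P$ be the empirical law of $D_{1:T}$. Put $N_3=T\,W(P,\hat P)$ and $N_4=\mathbb E[N_3\mid D_{1:T}]\ge T\,W(\Theta,\hat P)$. By (1),
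$$\max_t\Gamma_t\le\frac1L\sum_tc_\Theta(X_t)+N_1+N_2+N_3+N_4.$$
All the sums involved are at most $T$ in size. Hence (S1) and Jensen's inequality give $\mathbb E(N_i-A)_+\le2T^{-3}$ for each $i$.

On $E$ we have $\sum_tc_\Theta(X_t)/L+\sum_i(N_i-A)_+>A$. Markov's inequality gives $\Pr(E)\le(R(\pi)/L+8T^{-3})/A$. Since $A\ge\sqrt T$, the lemma follows. ∎

#### Proof of the theorem

**Part 1.** For any $x$,
$$\frac{\ell(X_s,D_s)-\ell(x,D_s)}{h+b}=\int_x^B\mathbf 1\{X_s\ge z\}\big(\mathbf 1\{D_s\le z\}-\gamma\big)dz+\int_0^x\mathbf 1\{X_s<z\}\big(\gamma-\mathbf 1\{D_s\le z\}\big)dz.$$
When $z>X_s$ we have $\mathbf 1\{D_s\le z\}\ge C_s$. So the regret through round $t$ is at most $L\Gamma_t$. The statistic grows by at most $1$ per round. With (S5), the total regret is at most $L(5A+1+\sqrt T)\le7LA$.

**Part 2.** We write $\mathbb E'$, $R'$ and $\Theta'$ for quantities under $\xi'$. Let $\pi_0$ be any policy that is high under $\xi$, and let $\pi_1$ be its guarded version. Let $\pi_2$ be the deployed policy. Lemma 5 and Theorem 1 give
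$$\mathrm{BReg}(\pi_1)\le2\,\mathrm{BReg}(\pi_0)+8LT^{-3},\qquad R'(\pi_2)\le2\Lambda R'(\pi_1)+8LT^{-3}.\tag{9}$$

Let $O=\min_x\sum_{t\le T}\ell(x,D_t)$, and let $Z_i$ be the total cost of $\pi_i$ minus $O$. Part 1 gives $Z_i\le7LA$. If $x^\star$ minimizes $f_P$, then
$$Z_i\ge\sum_t\big(\ell(X_t,D_t)-\ell(x^\star,D_t)-c_P(X_t)\big).$$
The right side is a martingale with variance at most $TL^2$. So $Z_i$ has second moment at most $50L^2A^2$ under either prior. By (S2), its two means differ by at most $\omega:=15LA\sqrt\delta$.

Put $v=\mathbb E[T\min f_P-O]$ and $v'=\mathbb E'[T\min f_{\Theta'}-O]$. The two means of $Z_i$ are $\mathrm{BReg}(\pi_i)+v$ and $R'(\pi_i)+v'$. Thus
$$\big|\mathrm{BReg}(\pi_i)-R'(\pi_i)-(v'-v)\big|\le\omega,\qquad i=1,2.\tag{10}$$

It remains to bound $v-v'$. Let $x'=x'(D_{1:T})$ minimize $f_{\Theta'}$, and let $\check P$ be the empirical law of $D_{T+1:2T}$. The variable $G=Tc_{\check P}(x')$ is a nonnegative function of $D_{1:2T}$, and $\mathbb E'G=v'$.

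Under $\xi$, the smaller variable $G_0=G-Tc_P(x')$ has mean $v$. By (1), $G_0\le LT\,W(\check P,P)$. As in Lemma 5, $\mathbb E(G_0-LA)_+\le2LT^{-3}$. Therefore
$$v'\ge\mathbb E'\min\{G,LA\}\ge\mathbb E\min\{G,LA\}-LA\sqrt\delta\ge v-2LT^{-3}-\omega.\tag{11}$$

Now (9) and (10) give
$$\mathrm{BReg}(\pi_2)\le2\Lambda\,\mathrm{BReg}(\pi_1)+(2\Lambda-1)(v-v')+(2\Lambda+1)\omega+8LT^{-3}.$$
By (9) and (11), this is at most $4\Lambda\,\mathrm{BReg}(\pi_0)+4\Lambda\omega+C\Lambda LT^{-3}$. Take the infimum over high policies $\pi_0$.

**Part 3.** The behavior policy is the same under both priors. By the chain rule, the excess censored log-loss equals the KL divergence between the two laws of an offline episode. By (S3), the demands in the first $2T$ rounds with order $B$ have the law of $D_{1:2T}$ under either prior. These demands are fully observed, so data processing gives the claim. ∎

### B.7 Proof of Theorem 5

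Here $\Theta=P$. Given $P$, let $g=(h+b)(F_P-\gamma)_+$, and extend $g$ and $c^+$ by zero to negative arguments. Let $\bar D_j=D_1+\dots+D_j$. Define
$$V_k(x)=\mathbb E_P\sum_{j=0}^{k-1}c^+(x-\bar D_j),\qquad K=\frac{32}{1-\gamma}.$$
Thus $V_k(x)$ is the overstock regret that a stock of $x$ makes unavoidable over $k$ rounds.

#### Supporting lemma

**Lemma 6 (Prices and unavoidable costs).** *For $0\le x\le y\le B$,*
$$\Phi_k(y)-\Phi_k(x)\le K\big(V_k(y)-V_k(x)\big),\tag{12}$$
$$\Phi_k(y)\le K\,\mathbb E_P\sum_{j<k}c^+(y-\bar D_j)\,\mathbf 1\{\bar D_j\le y/2\}.\tag{13}$$

*Proof.* Let $N(z)=\sum_{j<k}(1-\lambda(z))^j\le\min\{k,1/\lambda(z)\}$. Since $\lambda$ is nonincreasing, so is
$$\frac{N(z)}z=\frac{1-(1-\lambda(z))^k}{\mathbb E_P\min\{D,z\}}.$$
If $D=0$ almost surely, then $N(z)/z=k/z$ is nonincreasing too. Also $c^+(z)\le zg(z)$. The function $\Phi_k=c^+N$ is continuous and locally Lipschitz on $(0,B]$, and it follows that $\Phi_k'\le2gN$ almost everywhere.

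We claim that
$$g(z)N(z)\le\frac K2\,\mathbb E_P\sum_{j<k}g(z-\bar D_j)\,\mathbf 1\{\bar D_j\le z/2\}.$$
If $F_P(z/2)\le(1+\gamma)/2$, then $\lambda(z)\ge(1-\gamma)/4$, and the term $j=0$ suffices.

Otherwise $g(z/2)\ge g(z)/2$. Markov's inequality for the demands truncated at $z$ gives $\Pr(\bar D_j>z/2)\le2j\lambda(z)$. So at least $N(z)/4$ indices $j<k$ have $\Pr(\bar D_j\le z/2)\ge1/2$. The expectation is then at least $g(z)N(z)/16$.

This proves the claim. Integrating it in $z$ gives (12) and (13). ∎

#### Proof of the theorem

Let $\mathcal N=\mathbb E\sum_tc_P(Z_t)$ be the regret of the targets. Let $\mu$ be the expected sum of $a_t$ over rounds that start a run.

**Step 1: $\mathrm{BReg}\le3\mathcal N$.** We have $X_t=\max_{s\le t}(Z_s-D_s-\dots-D_{t-1})$. Suppose $X_t>Z_t$. The latest maximizing $s$ ends a run, because targets do not fall within a run. For this $s$,
$$c_P(X_t)\le c_P(Z_t)+c^+(Z_s),\qquad D_{s+1}+\dots+D_{t-1}<Z_s.$$
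Given $P$ and $Z_s$, round $s$ ends a run with probability $\lambda(Z_s)$, independently of later demands. By Wald's identity for the demands truncated at $Z_s$, the second inequality holds for at most $2/\lambda(Z_s)$ values of $t$ in expectation. So the expected extra cost attributed to $s$ is at most $2\,\mathbb Ec^+(Z_s)$.

**Step 2: $\mathcal N\le2\Lambda\mu$.** Wherever $c^-(x)>0$, we have $\lambda(x)\ge1-\gamma$. Therefore
$$\Psi_k(x)\ge c_P(x)+(1-\lambda(x))\,\Psi_{k-1}(x).$$
Apply this with $x=Z_t$ and $k=k_t$, and sum over $t$. A run continues with probability $1-\lambda(Z_t)$, and $c^-$ is nonincreasing. Telescoping gives $\mathcal N\le\mathbb E\sum_tu_t(Z_t)$.

By Lemma 2, the right side is at most $\Lambda\,\mathbb E\sum_ta_t$. Within a run $c^+(Z_{t-1})\le c_P(Z_t)$, so this is at most $\Lambda\mu+\mathcal N/2$.

**Step 3: Charges to a competitor.** Let $\pi'$ be a feasible policy with regret $R'$. Replay it against the targets, so that round $t$ is replayed when $Z_t\ge Y_t$. Let $J_t\le Y_t$ be the copy's inventory before its pending order. Then
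$$\mathbb E\sum_{\text{replayed}}c_P(Y_t)\le R',\qquad\mathbb E\sum_{\text{replayed}}\big(V_{k_t}(Y_t)-V_{k_t}(J_t)\big)\le R',\qquad\mathbb E\Psi_{k_t}(Y_t)\le KR'.\tag{14}$$

The first inequality is (3).

For the second, let $I'_j$ be the inventory of $\pi'$ on the demands $D'$. The recursion $V_k(x)=c^+(x)+\mathbb E_PV_{k-1}((x-D)_+)$ gives
$$\mathbb E\sum_j\big(V_{k_j}(X'_j)-V_{k_j}(I'_j)\big)=\mathbb E\sum_jc^+(X'_j)\le R'.$$
The summands are nonnegative, and the increments of $V_k$ are nondecreasing in $k$. The copy's step $j$ occurs in a round $t\ge j$, so $k_t\le k_j$. The second inequality follows.

For the third, apply (3) to the policy that follows our targets before round $t$ and orders $B$ from then on. All rounds from $t$ onward are replayed, and feasibility gives $Y_{s+1}\ge Y_s-D_s$. Hence $\mathbb E[c^-(Y_t)+V_{k_t}(Y_t)]\le R'$. Now use (12) with $x=0$.

**Step 4: Pursuit within a run.** Call a run *caught* if its first round is replayed. In every later round of a caught run, $J_t\le Z_{t-1}$. Call such a later round *blocked* if $Y_t>Z_{t-1}$ and $u_t(Y_t)>a_t$. This event belongs to $\mathcal G_t$. Since $\rho_t\ge1$, every round of a caught run is replayed or blocked.

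Apply (5) in the blocked rounds. By (12) and the second inequality of (14), the first terms of (5) total at most $KR'$ in expectation. By the third inequality of (14), so do the second terms. The definition of $a_t$ then gives
$$\mathbb E\sum_{\text{blocked}}c^+(Z_{t-1})\le4\Lambda KR'.\tag{15}$$

**Step 5: Paying for the start of a run.** Suppose a caught run starts in round $t$ with $y=Y_t>0$. For $s\ge t$, put $d_s=D_t+\dots+D_{s-1}$. Throughout the run, both $Y_s$ and all targets are at least $y-d_s$. So $c^+(y-d_s)$ is at most $c^+(Y_s)$ in a replayed round, and at most $c^+(Z_{s-1})$ in a blocked round.

Implement step 4 of Algorithm 2 with independent uniform variables. The run can end in round $s$ only if that round's variable is at most $D_s/y$. Hence, given $P$, the demands and everything up to the choice of $Z_t$, the run reaches round $s$ with probability at least $1-d_s/y$. This is at least $1/2$ when $d_s\le y/2$.

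Runs with $y=0$ have $\Phi_{k_t}(y)=0$. So (13), (14) and (15) give
$$\mathbb E\sum_{\text{caught starts}}\Phi_{k_t}(Y_t)\le2K(1+4\Lambda K)R'.$$

Finally, apply (5) at the start of every run. Using (14) for the $c^-$ terms and for the terms $u_t(Y_t)/T$, we get
$$\mu\le\mathbb E\sum_{\text{caught starts}}\Psi_{k_t}(Y_t)+KR'\le\big(2K(1+4\Lambda K)+2K\big)R'\le9\Lambda K^2R'.$$
Steps 1 and 2 now give $\mathrm{BReg}\le54\Lambda^2K^2R'$. Taking the infimum over $\pi'$ completes the proof. ∎
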